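# Curvature damping of monotone vector fields and nonexpansive semigroups on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which Hadamard manifolds every monotone vector field with a stationary point generates a convergent semigroup, and how fast the trajectories come to rest. In the Euclidean and hyperbolic planes, rotations prevent convergence. We attach to each point an exponent $\nu(p)\in\{3,4,\dots,\infty\}$, computed from the curvature tensor and its derivatives. On a compact set where $\nu\le\mu<\infty$, we prove the estimate $\rho(S(t)x,S(t+h)x)\le C(h/t)^{1/\mu}$, with a constant independent of the vector field. The exponent is optimal at every point of every Hadamard manifold. For real analytic metrics, finiteness of $\nu$ is also necessary for convergence. For a generic negatively curved metric, the optimal rate is $t^{-1/4}$ in dimension three and $t^{-1/\Theta(\log n)}$ in dimension $n$.

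**Keywords:** Monotone vector field, Nonexpansive semigroup, Asymptotic regularity, Hadamard manifold, Generic metric.

**2020 MSC:** 47H05, 47H20, 53C20, 37C10.

## 1. Introduction

The long-time behavior of semigroups generated by monotone operators in Hilbert spaces was studied extensively in the 1970s. For the subdifferential of a convex function with a minimizer $p$, Brezis [3, Théorème 3.2] proved that $\|S(t+h)x-S(t)x\|\le\|x-p\|h/t$, and Bruck [4] proved weak convergence of the trajectories. Both statements fail for general monotone operators, as a rotation of the plane shows. Monotone vector fields on manifolds were later studied by Németh [16] and by Li, López and Martín-Márquez [11]. Chaipunya, Kohsaka and Kumam [5] extended the notion to complete CAT(0) spaces and proved a generation theorem. Their last theorem gives convergence of a trajectory under the hypothesis that all its accumulation points are stationary. This hypothesis is known to hold for special fields, namely for gradient flows (Mayer [13], Bačák [1]) and for flows associated with a nonexpansive mapping (Bačák and Reich [2]). Freund and Pischke [8] recently obtained quantitative results for these two classes.

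In this paper, we ask whether *the space alone* can make the hypothesis of [5] redundant, and whether it can enforce an estimate like that of Brezis for all monotone vector fields at once. We answer this for Hadamard manifolds. The answer is governed by an exponent $\nu(p)$, the first order at which the curvature at $p$ has broken the rotational symmetry of every tangent plane. If $\nu$ is finite at one stationary point, then every trajectory converges. If $\nu\le\mu<\infty$ on a compact set containing the trajectory and a stationary point, then
$$
\rho(S(t)x,S(t+h)x)\le C\left(\frac ht\right)^{1/\mu}\qquad(t,h>0),
$$
where $C$ depends only on the manifold and the compact set (Theorem 4.3). The field may be set-valued and unbounded, and its domain may have empty interior. Conversely, the rate $t^{-1/\nu(p)}$ is attained near every point $p$ where $\nu$ is finite (Theorem 5.1). We also estimate $\nu$. It equals $3$ on surfaces whose curvature has no critical point, equals $4$ on generic three-manifolds, and has order $\log n$ on generic $n$-manifolds (Proposition 6.1 and Theorem 6.2).

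That symmetry is the obstruction to convergence goes back to Dafermos and Slemrod [6], who showed that a contraction semigroup acts isometrically on its limit sets. Duvall and Sontag [7] discuss how these sets depend on the norm in finite dimensions. Generic metrics have no nontrivial totally geodesic submanifolds, by Murphy and Wilhelm [15] and Lytchak and Petrunin [12]. Together these results suggest convergence for generic metrics, but they provide no rate. Our rate comes from a family of Lyapunov functions, the energies of elastic networks, whose Taylor expansions recover every tree-shaped contraction of the curvature and its derivatives. Low-order expansions for the simplest networks, which define Fréchet means, are given by Pennec [17].

Section 2 collects background material and defines $\nu$. Section 3 treats networks. The convergence theorem is proved in Section 4 and its optimality in Section 5. Section 6 estimates the exponent.

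## 2. Preliminaries

Throughout, $(H,g)$ is a smooth Hadamard manifold of dimension $n\ge2$, with distance $\rho$ and curvature tensor $R$. We write $\log_p:=\exp_p^{-1}$ and $(1-s)x\oplus sy:=\exp_x(s\log_xy)$. The mappings $\log_p$ and the projections $P_C$ onto closed convex sets are nonexpansive, $\rho^2$ is convex on $H\times H$, and
$$
\rho^2(z,(1-s)x\oplus sy)\le(1-s)\rho^2(z,x)+s\rho^2(z,y)-s(1-s)\rho^2(x,y)\tag{CN}
$$
for $s\in[0,1]$.

### 2.1. Monotone vector fields

A set-valued vector field $A$ is *monotone* if
$$
\langle\xi,\log_pq\rangle+\langle\eta,\log_qp\rangle\le0\qquad(\xi\in Ap,\ \eta\in Aq).
$$
It satisfies the *surjectivity condition* if for all $\lambda>0$ and $x\in H$ there is a point $z=:J_\lambda x$ with $\lambda^{-1}\log_zx\in Az$. Let $\mathcal M$ be the class of fields with both properties. A point $p$ is *stationary* if $0\in Ap$, and $\mathcal M_p$ denotes the set of $A\in\mathcal M$ for which $p$ is stationary. Put $|Ax|:=\inf_{\xi\in Ax}\|\xi\|$.

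**Theorem 2.1** ([5, Sections 4 and 5]). *Let $A\in\mathcal M$.*

1. *Each $J_\lambda$ is single-valued and nonexpansive, its fixed points are the stationary points, and $\rho(x,J_\lambda x)\le\lambda|Ax|$.*
2. *The set $\overline{\operatorname{dom}A}$ is convex, and $J_\lambda x\to x$ as $\lambda\to0^+$ for $x$ in this set.*
3. *For $x\in\overline{\operatorname{dom}A}$, the limit $S(t)x:=\lim_kJ_{t/k}^kx$ exists uniformly for bounded $t$. It defines a nonexpansive semigroup on $\overline{\operatorname{dom}A}$.*

We call $u(t)=S(t)x$ a *trajectory* of $A$. It is Lipschitz if $x\in\operatorname{dom}A$. The function $t\mapsto\rho(u(t),u(t+h))$ is nonincreasing, and so is $t\mapsto\rho(u(t),p)$ for stationary $p$. For $c>0$, the curve $u(ct)$ is a trajectory of $cA$.

**Lemma 2.2.**

1. *If $A\in\mathcal M$ and $S(t)z=z$ for all $t$, then $z$ is stationary.*
2. *A single-valued, locally Lipschitz, monotone field $A$ on $H$ belongs to $\mathcal M$, and its trajectories solve $\dot u=-Au$.*

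*Proof.* (1) Put $y:=J_1z$, $\eta:=\log_yz\in Ay$ and $x_i:=J_{1/k}^iz$. Convexity of $\rho^2(\cdot,y)$ and monotonicity give
$$
\tfrac12\rho^2(x_i,y)-\tfrac12\rho^2(x_{i-1},y)\le\langle\log_{x_i}x_{i-1},\log_{x_i}y\rangle\le-\tfrac1k\langle\eta,\log_yx_i\rangle .
$$
We have $\max_{i\le k}\rho(x_i,z)\to0$ as $k\to\infty$, by Theorem 2.1(3) for large $i$ and by Theorem 2.1(2) for bounded $i$. Summing over $1\le i\le k$ and passing to the limit, we get $0\le-\|\eta\|^2$. Hence $J_1z=z$.

(2) By monotonicity, the field $z\mapsto Az-\lambda^{-1}\log_zx$ points outward on spheres about $x$ of radius greater than $\lambda\|Ax\|$. It therefore has a zero by Brouwer's theorem. In a global chart, $J_\lambda y=y-\lambda Ay+O(\lambda^2)$ uniformly on bounded sets. The second claim now follows from the convergence of Euler's method. ∎

### 2.2. Curvature words

A *word* of length $k$ is a tensor field $(T_pH)^k\to T_pH$ formed by the following rules. The identity is a word of length one. If $j\ge0$ and $w_1,\dots,w_{j+3}$ are words in separate arguments, then $(\nabla^jR)(w_1,\dots,w_{j+3})$ is a word. Arguments may be permuted.

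A *tree tensor* of *valence* $k+l$ is a tensor field $\langle w,w'\rangle$, where $w,w'$ are words of lengths $k,l$ in separate arguments, taken in any order. There are finitely many of each valence.

**Definition 2.3.** For a two-dimensional subspace $\Pi\subset T_pH$, let $\nu(\Pi)+2$ be the least valence of a tree tensor whose restriction to $\Pi$ is not invariant under the rotations of $\Pi$. If there is none, put $\nu(\Pi):=\infty$. The *damping exponent* at $p$ is
$$
\nu(p):=\max_{\Pi\subset T_pH}\nu(\Pi).
$$

The conditions $\nu(\Pi)\ge k$ are closed, so the maximum is attained and $p\mapsto\nu(p)$ is upper semicontinuous. Up to the order of arguments, the only tree tensors of valence at most four are $g$ and $\langle R(\cdot,\cdot)\cdot,\cdot\rangle$. Both are rotation invariant on every plane, so $\nu\ge3$.

A *word polynomial* in $v_1,\dots,v_m$ is a linear combination of words whose arguments are taken from the $v_i$, with repetitions allowed and with real coefficients **independent of $p$**. *Tree polynomials* and formal *word series* are defined likewise.

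We use normal coordinates at $p$ to identify $H$ with the Euclidean space $(T_pH,|\cdot|)$. We write $G(x,v):=g_x(v,v)$, denote the Christoffel map by $\Gamma_x(v,w)$, and let $\partial_z$ denote differentiation in $x$ in the direction $z$. The following form of the classical expansions will be needed.

**Lemma 2.4.**

1. *The Taylor series of $\Gamma_x(v,w)$ is a word series in $x,v,w$, and $\Gamma_0=0$. Conversely, every word is a linear combination, with constant coefficients, of compositions of the multilinear maps $D^j\Gamma_0$, $j\ge1$.*
2. *The Taylor series of $g_x(v,z)$ and of $\partial_zG(x,v)$ each have the form $\langle Q(x,v),z\rangle$ with $Q$ a word series.*

*Proof.* Trivialize $TH$ by parallel transport along the rays from $p$. The curvature then becomes a function $\hat R_x$ with Taylor series $\sum_j\nabla^j_{x,\dots,x}R/j!$, and $d\exp_p$ becomes an operator $\Theta(x)$. The field $Y(t)=t\Theta(tx)v$ solves $Y''+\hat R_{tx}(Y,x)x=0$. Hence the Taylor series of $\Theta-I$ is a combination of products of the self-adjoint operators $(\nabla^j_{x,\dots,x}R)(\cdot,x)x$. It follows that $\Theta v$, $\Theta^*v$ and $\Theta^{-1}v$ have word series.

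The connection form in this trivialization is $\omega_x(v)=\int_0^1\hat R_{tx}(x,t\Theta(tx)v)\,dt$. The expansions now follow from
$$
\Gamma(v,w)=\Theta^{-1}\big(\partial_v\Theta+\omega(v)\Theta\big)w,\qquad g(v,z)=\langle\Theta^*\Theta v,z\rangle,
$$
$$
\partial_zG(x,v)=2\partial_vg(v,z)-2g(\Gamma(v,v),z).
$$
For the converse in (1), note that the coordinate formulas for $R$ and its covariant derivatives involve only compositions of derivatives of $\Gamma$. ∎

Given a plane $\Pi$, let $W_k$ be the span of the values on $\Pi$ of all words of length at most $k$. Thus $W_0=\{0\}$ and $W_1=\Pi$. Every word of length $m$ maps $W_{k_1}\times\dots\times W_{k_m}$ into $W_{k_1+\dots+k_m}$.

**Lemma 2.5.** *Suppose that $2k<M\le\nu(\Pi)+2$. Then the rotations $O_\theta$ of $\Pi$ extend to an orthogonal circle action on $W_k$ which preserves each $W_j$, $j\le k$. Every tree tensor of valence $m$ is invariant on $W_{k_1}\times\dots\times W_{k_m}$, provided that all $k_i\le k$ and $\sum k_i<M$.*

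*Proof.* For words of length at most $k$, the assignment $w(v_1,\dots,v_j)\mapsto w(O_\theta v_1,\dots,O_\theta v_j)$, with $v_i\in\Pi$, preserves all inner products. It therefore defines a linear isometry of $W_k$. The last assertion holds because substituting words into a tree tensor gives a tree tensor. ∎

## 3. Networks and Lyapunov functions

In this section, we approximate tree tensors by linear combinations of quantities that decrease under every nonexpansive mapping.

**Definition 3.1.** A *network* is a finite graph with positive edge weights $c_e$ and distinguished vertices $0,\dots,m$, called *terminals*. The other vertices are called *free*, and each of them must be connected by a path to a terminal. The *energy* of the network is
$$
E(a_0,\dots,a_m):=\min\sum_{e=\{i,j\}}c_e\,\rho^2(z_i,z_j),
$$
where $z_i=a_i$ at the terminals and the free vertices range over $H$.

**Lemma 3.2.** *Every energy is convex, is smooth near the diagonal of $H^{m+1}$, and satisfies $0\le E\le C_E\max_i\rho^2(a_0,a_i)$. For each trajectory $u$ and all $s_1,\dots,s_m\ge0$, the function*
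$$
t\mapsto E\big(u(t),u(t+s_1),\dots,u(t+s_m)\big)
$$
*is nonincreasing.*

*Proof.* The sum is jointly convex and is coercive in the free vertices. Hence $E$ is well defined and convex, and every critical point in the free vertices is a minimizer. When all vertices coincide, the Hessian in the free vertices is positive definite, so the implicit function theorem gives smoothness. Placing the free vertices at $a_0$ gives the bound. Applying the nonexpansive mapping $S(h)P_{\overline{\operatorname{dom}A}}$ to a minimizing configuration gives the last assertion. ∎

**Proposition 3.3.** *For each tree tensor $\tau$ of valence $d$, there are finitely many energies $E_i$ and real numbers $b_i$ such that*
$$
\tau_p(v_1,\dots,v_d)=\sum_ib_iE_i(p,\exp_pv_1,\dots,\exp_pv_d)+O\big(\max_j|v_j|^{d+1}\big)
$$
*as the $v_j$ tend to zero, locally uniformly in $p$.*

*Proof.* We work in normal coordinates at the variable point $a_0=p$, with $v_0:=0$. Square brackets denote the Taylor polynomial of degree $d$ in the variables $v_i$, regarded as a function of $(p,v_1,v_2,\dots)$. Let $\mathcal E_m$ be the real span of the functions $[E]$, over all networks with terminals $0,\dots,m$. By Taylor's theorem, it suffices to show that $\tau\in\mathcal E_d$.

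*Step 1: $\mathcal E_m$ is finite-dimensional.* Let $\gamma_s(x,y)$ be the geodesic with $\gamma_0=x$ and $\gamma_1=y$. Solve $\gamma''=-\Gamma_\gamma(\gamma',\gamma')$ with these boundary values, degree by degree in $(x,y)$. By Lemma 2.4, the result is a word series with linear part $(1-s)x+sy$ and with coefficients polynomial in $s$. Thus $\ell(x,y):=\partial_s\gamma_s|_{s=0}$ has a word series with linear part $y-x$. Moreover, $\rho^2(x,y)=G(x,\ell(x,y))$.

The free vertices of a minimizer satisfy $\sum_jc_{ij}\ell(z_i,z_j)=0$. The linear part of this system in the free vertices is an invertible matrix with constant scalar entries. Solving degree by degree, we find that the free vertices have word series in $v_1,\dots,v_m$. Hence $[E]$ is a tree polynomial of degree at most $d$. So $\mathcal E_m$ is finite-dimensional, and in particular it is closed under pointwise limits.

*Step 2: admissible substitutions.* Call a word polynomial $w(v_1,\dots,v_m)$ of degree at most $d$ *admissible* if
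$$
[f(v_1,\dots,v_{m'},w)]\in\mathcal E_{m'}\qquad\text{for all }m'\ge m\text{ and }f\in\mathcal E_{m'+1}.
$$
By Step 1, pointwise limits of admissible polynomials in $v_1,\dots,v_m$ are admissible. Truncated compositions of admissible polynomials are also admissible, since we can add isolated terminals, relabel, and substitute one variable at a time.

We claim that $[\gamma_s(v_i,v_j)]$ is admissible for distinct $i,j\ge0$ and all real $s$. Let $E(a,z)$ be an energy whose last terminal is $z$. For $0<s<1$ and $\delta\ge0$, the function
$$
\Phi_\delta(a):=\min_z\big\{(1-s)\rho^2(z,a_i)+s\rho^2(z,a_j)+\delta E(a,z)\big\}
$$
is the energy of a network. By convexity and the implicit function theorem, it extends smoothly in $(a,\delta)$ to a neighborhood of $(p,\dots,p,0)$, and
$$
\partial_\delta\Phi_\delta(a)|_{\delta=0}=E\big(a,(1-s)a_i\oplus sa_j\big).
$$
The Taylor polynomial of the right side is therefore the pointwise limit of $([\Phi_\delta]-[\Phi_0])/\delta$, and so belongs to $\mathcal E_{m'}$. Since it is polynomial in $s$, it does so for all real $s$. This proves the claim.

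*Step 3: all words of length at most $d$ are admissible.* By Step 2, the polynomials
$$
sv_1=\gamma_s(0,v_1)\qquad\text{and}\qquad v_1+v_2=\lim_{s\to0}\tfrac2s\,[\gamma_{1/2}(sv_1,sv_2)]
$$
are admissible. Thus the admissible polynomials form a vector space which is stable under linear substitutions. It is therefore stable under taking multihomogeneous components and under polarization. This space contains
$$
\partial_s^2[\gamma_s(x,x+y)]\big|_{s=0}=-[\Gamma_x(\ell,\ell)],\qquad\ell=\ell(x,x+y)=y+O(|y|^2).
$$
The part quadratic in $y$ is $-[\Gamma_x(y,y)]$. Hence $D^j\Gamma_0$ is admissible for $j+2\le d$, and Lemma 2.4(1) gives the assertion.

Finally, write $\tau=\langle w,w'\rangle$. The function $|y|^2=\rho^2(p,\exp_py)$ is the energy of a single edge. Substituting $y=w\pm w'$ and subtracting, we obtain $4\tau\in\mathcal E_d$. ∎

## 4. Convergence of the semigroup

For a trajectory $u$ and an integer $\mu\ge3$, put
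$$
\Lambda_\mu(u):=\sup_{t,h>0}\,(t/h)^{1/\mu}\rho(u(t),u(t+h))\in[0,\infty].
$$
The first lemma shows that small oscillations cannot make $\Lambda_\mu$ large. The second rules out large oscillations.

**Lemma 4.1.** *Let $B$ be a compact set on which $\nu\le\mu<\infty$. Let $u_k$ be Lipschitz trajectories of fields in $\mathcal M$, contained in $B$, with $\Lambda_\mu(u_k)\to\infty$. Then there are $t_k,h_k>0$ such that $t_k/h_k\to\infty$ and*
$$
\limsup_k\rho(u_k(t_k),u_k(t_k+h_k))>0.
$$

*Proof.* We use a point-picking and rescaling argument. Choose $T_k<\infty$ such that the suprema $\Lambda_k$ obtained by restricting to $t\le T_k$ still tend to infinity. They are finite, because $u_k$ is bounded and Lipschitz. Choose $t_k\le T_k$ and $h_k$ at which the value is at least $\Lambda_k/2$, and rescale time so that $h_k=1$. Put $\varepsilon_k:=\rho(u_k(t_k),u_k(t_k+1))$. Then $t_k\varepsilon_k^\mu\to\infty$, and hence $t_k\to\infty$.

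Suppose, for a contradiction, that $\varepsilon_k\to0$. Since displacements are nonincreasing in time, our choices give
$$
\begin{aligned}
\rho(u_k(t),u_k(t+s))&\le\Lambda_k(2s/t_k)^{1/\mu}\le4\varepsilon_ks^{1/\mu}&&(t\ge t_k/2,\ s\ge0),\\
\rho(u_k(t),u_k(t+1))&\ge\varepsilon_k&&(t\le t_k).
\end{aligned}\tag{4.1}
$$

Apply Proposition 3.3 to all tree tensors of valence at most $\mu+2$. Enumerate by $j\ge1$ the pairs consisting of one of the resulting energies $E$ and a tuple of nonnegative rational numbers $s_1,\dots,s_d$. By Lemma 3.2 and (4.1), the functions
$$
e_{k,j}(t):=E\big(u_k(t),u_k(t+s_1),\dots,u_k(t+s_d)\big)
$$
are nonnegative and nonincreasing, and $e_{k,j}(t_k/2)\le C_j\varepsilon_k^2$ with $C_j>0$ independent of $k$. Thus $e_k:=\sum_j2^{-j}C_j^{-1}e_{k,j}$ decreases by at most $\varepsilon_k^2$ on $[t_k/2,t_k]$.

Divide this interval into $m_k:=\lceil(t_k\varepsilon_k^{-\mu})^{1/2}\rceil$ equal parts. Their common length tends to infinity. On one of them, with left endpoint $\sigma_k$, the function $e_k$ decreases by at most $\varepsilon_k^2/m_k=o(\varepsilon_k^{\mu+2})$. Consequently, for fixed $j$ and $t\ge0$,
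$$
e_{k,j}(\sigma_k)-e_{k,j}(\sigma_k+t)=o(\varepsilon_k^{\mu+2}).\tag{4.2}
$$

After passing to a subsequence, we have $u_k(\sigma_k)\to q\in B$. In normal coordinates at $q$, consider the curves $t\mapsto\varepsilon_k^{-1}(u_k(\sigma_k+t)-u_k(\sigma_k))$. By (4.1) and the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a curve $U:[0,\infty)\to T_qH$ with
$$
|U(1)|\ge1,\qquad|U(t)|\le4t^{1/\mu}.\tag{4.3}
$$

Let $\tau$ have valence $d\le\mu+2$. Evaluate it at the point $u_k(\sigma_k+t)$ on the logarithms of the points $u_k(\sigma_k+t+s_i)$. By Proposition 3.3 and (4.2), this value differs from the one at $t=0$ by $o(\varepsilon_k^{\mu+2})+O(\varepsilon_k^{d+1})$. Dividing by $\varepsilon_k^d$ and passing to the limit, we obtain
$$
\tau_q\big(U(t+s_1)-U(t),\dots,U(t+s_d)-U(t)\big)=\tau_q\big(U(s_1),\dots,U(s_d)\big).\tag{4.4}
$$
By continuity, this holds for all $t,s_i\ge0$.

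Let $V$ be the span of the image of $U$. Taking $\tau=g$ shows that $O_tU(s):=U(t+s)-U(t)$ defines a linear isometry of $V$. These isometries form a continuous semigroup, so $O_t=e^{tL}$ with $L$ skew-symmetric. If $L=0$, then $U(m)=mU(1)$ for all positive integers $m$, contrary to (4.3). Hence $V$ contains an invariant plane $\Pi$ on which the $O_t$ run through all rotations. By (4.4), every tree tensor of valence at most $\mu+2$ is rotation invariant on $\Pi$. Thus $\nu(q)>\mu$, a contradiction. ∎

**Lemma 4.2.** *Suppose that $p_k\to p$ and $\nu(p)<\infty$. Let $u_k$ be trajectories of $A_k\in\mathcal M_{p_k}$ with $\rho(p_k,u_k(0))\le r$. If $t_k/h_k\to\infty$, then $\rho(u_k(t_k),u_k(t_k+h_k))\to0$.*

*Proof.* Suppose not. After rescaling time and passing to a subsequence, we have $h_k=1$ and $\rho(u_k(t),u_k(t+1))\ge\varepsilon>0$ for all $t\le t_k$. Put $l_k:=\sqrt{t_k}$. For large $k$, some subinterval of $[0,t_k]$ of length $l_k+1$ has the property that $\rho(p_k,u_k)$ decreases on it by an amount $\delta_k\to0$. Shift time so that this subinterval starts at zero.

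Let $\mu:=\nu(p)$. Choose $\theta_k\to0^+$ so slowly that $\sqrt{\delta_k}/\theta_k\to0$ and $\theta_kl_k^{1/\mu}\to\infty$. Put
$$
c_k(t):=(1-\theta_k)p_k\oplus\theta_ku_k(t).
$$
By Theorem 2.1(2), there is a trajectory $y_k$ of $A_k$ starting at $c_k(0)$. With $d_k:=\rho(p_k,u_k(0))$, nonexpansivity gives $\rho(y_k,p_k)\le\theta_kd_k$ and $\rho(y_k,u_k)\le(1-\theta_k)d_k$. Hence (CN) yields
$$
\rho^2(y_k(t),c_k(t))\le\theta_k(1-\theta_k)\big(d_k^2-(d_k-\delta_k)^2\big)\le2r\delta_k\qquad(t\le l_k+1).
$$
The mappings $\log_{p_k}$ are uniformly bi-Lipschitz on the balls of radius $r$ about $p_k$. So $\rho(c_k(l_k),c_k(l_k+1))\ge c\,\theta_k\varepsilon$ for some $c>0$, and therefore
$$
l_k^{1/\mu}\rho(y_k(l_k),y_k(l_k+1))\to\infty .
$$

Move $y_k(0)$ slightly into $\operatorname{dom}A_k$. We obtain Lipschitz trajectories which converge uniformly to $p$ and for which $\Lambda_\mu\to\infty$. Since $\nu\le\mu$ near $p$, this contradicts Lemma 4.1. ∎

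We can now prove the main theorem.

**Theorem 4.3.**

1. *If $A\in\mathcal M$ has a stationary point $p$ with $\nu(p)<\infty$, then every trajectory of $A$ converges to a stationary point.*
2. *Let $B\subset H$ be compact, with $\mu:=\max_B\nu<\infty$. There is a constant $C=C(H,B)$ such that, for every $A\in\mathcal M$ with a stationary point in $B$ and every trajectory $S(t)x$ of $A$ contained in $B$,*
$$
\rho(S(t)x,S(t+h)x)\le C\,(h/t)^{1/\mu}\qquad(t,h>0).
$$

*Proof.* (1) A trajectory $u$ is bounded, so it has an accumulation point $z$ as $t\to\infty$. Lemma 4.2 gives $\rho(u(t),S(h)u(t))\to0$ for each $h$. Thus $S(h)z=z$, and $z$ is stationary by Lemma 2.2. The function $\rho(u(t),z)$ is then nonincreasing, so it tends to zero.

(2) Otherwise, there are such trajectories with $\Lambda_\mu(u_k)\to\infty$. We may assume that the corresponding stationary points converge in $B$. By upper semicontinuity, $\nu\le\mu$ on a compact neighborhood $B'$ of $B$. After moving the initial points slightly into the domains, we may assume that the $u_k$ are Lipschitz and lie in $B'$. Now Lemmas 4.1 and 4.2 contradict each other. ∎

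In particular, suppose that $\nu(p)<\infty$. Then (2) holds with $\mu=\nu(p)$ for all $A\in\mathcal M_p$ and all initial points in a fixed small ball about $p$.

**Corollary 4.4.** *Let $A$ be a $C^1$ monotone vector field on $H$ with $Ap=0$. If $\nabla A(p)$ is invertible and $\nu(p)<\infty$, then $\rho(S(t)x,p)=O(t^{-1/\nu(p)})$ for every $x\in H$.*

*Proof.* For a small $h>0$, the derivative $e^{-h\nabla A(p)}$ of $S(h)$ at $p$ does not have the eigenvalue $1$. So $\rho(y,p)\le C\rho(y,S(h)y)$ near $p$. The stationary set is convex, being the fixed point set of $J_1$, and hence equals $\{p\}$. Now apply both parts of Theorem 4.3. ∎

## 5. Optimality of the exponent

In this section, we make a rotation monotone by adding a weak gradient term. The added term must be anisotropic, because the rotated plane need not be tangent to a totally geodesic surface. We build it from a homogeneous gauge of the type used by Hebisch and Sikora [9] on homogeneous groups.

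**Theorem 5.1.** *Let $p\in H$, and let $\mu$ be an integer with $3\le\mu\le\nu(p)$. There is a single-valued, locally Lipschitz field $A\in\mathcal M_p$ on $H$ with trajectories $u$, starting arbitrarily close to $p$, such that*
$$
\rho(u(t),u(t+\pi))\asymp\rho(u(t),p)\asymp t^{-1/\mu}\qquad(t\to\infty).
$$

Thus the exponent $1/\nu(p)$ cannot be increased in any neighborhood of $p$. If $\nu(p)=\infty$, no power rate holds there.

*Proof.* Put $M:=\mu+2$, and choose $\Pi\subset T_pH$ with $\nu(\Pi)\ge\mu$. Let $k_0$ be the largest integer less than $M/2$. Decompose $T_pH$ orthogonally into
$$
V_k:=W_k\cap W_{k-1}^\perp\quad(1\le k\le k_0)\qquad\text{and}\qquad V_{M/2}:=W_{k_0}^\perp .
$$
We call $k\in\{1,\dots,k_0,M/2\}$ the *weight* of $V_k$. Write $x=\sum x_k$ accordingly, and put $\delta_rx:=\sum r^kx_k$. Extend the circle action of Lemma 2.5 by the identity on $V_{M/2}$. Write it as $O_\theta=e^{\theta L}$, and let $X$ be the vector field $X(x):=Lx$ in normal coordinates.

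*Step 1: weighted estimates.* We have the following rule.

> $(*)$ If the arguments of a word have total weight less than $k$, then its value is orthogonal to $V_k$.

Indeed, the total weight is then an integer $j\le k_0$, and the value lies in $W_j$.

By $(*)$ and Lemma 2.4(1), no negative power of $r$ occurs in the Taylor expansion of $\delta_r^{-1}\Gamma_{\delta_rx}(\delta_rv,\delta_rv)$. Since $\Gamma_0=0$, Taylor's formula to order $M$ gives
$$
|\delta_r^{-1}\Gamma_{\delta_rx}(\delta_rv,\delta_rv)|\le C_0|x||v|^2\qquad(|x|\le1,\ 0<r\le1).\tag{5.1}
$$
Replacing $g$ by $a^{-2}g$, with $a<1$, does not change $\Gamma$, $\nu$, $\mathcal M_p$ or the semigroups. It replaces $C_0$ by $a^2C_0$. We may therefore take $C_0$ as small as we wish.

Next, expand the Taylor series of $G(x,v)$ in the components $x_k,v_k$. A term of total weight less than $M$ has at most one factor from $V_{M/2}$. The terms with exactly one such factor vanish, by Lemma 2.4(2) and $(*)$. The terms with none are invariant under $O_\theta$, by Lemma 2.5. Since $(\mathcal L_Xg)_x(v,v)=\partial_\theta G(O_\theta x,O_\theta v)|_{\theta=0}$, we obtain
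$$
|(\mathcal L_Xg)_{\delta_rx}(\delta_rv,\delta_rv)|\le C_1r^M|v|^2\qquad(|x|\le1,\ 0<r\le1).\tag{5.2}
$$

*Step 2: the vector field.* For $x\ne0$, define $N(x)>0$ by $|\delta_{1/N(x)}x|=1$. Put $F:=N^M$ and $F(0):=0$. Equivalently,
$$
\sum_k|x_k|^2F^{-\alpha_k}=1,\qquad\alpha_k:=2k/M\in(0,1].
$$
The function $F$ is invariant under $O_\theta$, is smooth away from $0$, and satisfies $F\circ\delta_r=r^MF$. Its second derivatives along $V_k\times V_l$ are homogeneous of degree $M-k-l\ge0$. So $F$ is locally $C^{1,1}$, with $dF_0=0$.

Let $|x|=1$ and $\beta:=\sum\alpha_k|x_k|^2\in[2/M,1]$. Write $F':=dF_x(v)$. Implicit differentiation gives
$$
\beta F'=2\langle x,v\rangle,\qquad
\beta D^2F_x(v,v)=\sum_k\Big(2|v_k-\alpha_kF'x_k|^2+\alpha_k(1-\alpha_k)F'^2|x_k|^2\Big).\tag{5.3}
$$
If the last sum vanishes, then $v_k=\alpha_kF'x_k$ for all $k$. The first identity then gives $\beta F'=2\beta F'$, so $F'=0$ and $v=0$. Hence $D^2F$ is uniformly positive definite on the unit sphere. For $C_0$ small, (5.1) shows that
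$$
\operatorname{Hess}F_{\delta_rx}(\delta_rv,\delta_rv)
=r^M\Big(D^2F_x(v,v)-dF_x\big(\delta_r^{-1}\Gamma_{\delta_rx}(\delta_rv,\delta_rv)\big)\Big)\ge c\,r^M|v|^2
$$
for $|x|=1$ and $0<r\le1$, with $c>0$.

By (5.2), for a large constant $\kappa$ the field $-X+\kappa\operatorname{grad}F$ has nonnegative symmetrized covariant derivative on $0<|x|\le1$. Set
$$
Ax:=-X(x)+\kappa\operatorname{grad}F(x)+\psi(|x|^2)\,x,
$$
where $\psi$ is smooth, nondecreasing and zero on $[0,1/4]$. By Hessian comparison, the symmetrized covariant derivative of the last term is at least $\psi(|x|^2)g$. If $\psi$ grows fast enough, then $g(\nabla_vA,v)\ge0$ on $H\setminus\{p\}$. So $g(A,\gamma')$ is nondecreasing along every geodesic $\gamma$, which means that $A$ is monotone. By Lemma 2.2, $A\in\mathcal M_p$.

*Step 3: the trajectories.* Start at a small nonzero point of $\Pi$. The Gauss lemma and the invariance of $F$ give
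$$
\frac d{dt}|u|^2=-2\kappa\,dF_u(u),\qquad\frac d{dt}F(u)=-\kappa\|\operatorname{grad}F\|^2 .\tag{5.4}
$$
By (5.3) and homogeneity, $2F(x)\le dF_x(x)\le MF(x)$.

Initially $N(u)=|u|$. We claim that $N(u)<2|u|$ persists as long as $u\neq0$. Consider a small point $x$ with $N:=N(x)=2|x|$, and put $\hat x:=\delta_{1/N}x$ and $v:=\hat x-\hat x_1$. Then $|\hat x_1|\le1/2$, so (5.3) gives $dF_x(\delta_Nv)\ge\frac32F(x)$, while $|\delta_Nv|\le N^2$. As $g_x$ is close to the Euclidean metric, we get $\|\operatorname{grad}F\|\ge F/N^2$. At such a point,
$$
\frac d{dt}\log\frac{F(u)}{|u|^M}\le\kappa F\big(4M^2N^{-2}-N^{-4}\big)<0,
$$
which proves the claim.

Since also $|u|\le N(u)$, we have $F(u)\asymp|u|^M$. Now (5.4) gives $\frac d{dt}|u|^{-\mu}\asymp1$. Hence $u$ never reaches $0$, and $|u(t)|\asymp t^{-1/\mu}$.

Finally, let $y$ be the $\Pi$-component of $u(t)$, so that $|u(t)-y|\le4|u(t)|^2$. At points of $\Pi$, we have $dF_x=M|x|^{M-2}\langle x,\cdot\rangle$. Hence the circle $c(s):=O_sy$ satisfies $\|\dot c+Ac\|=O(|y|^{M-1})$. Monotonicity gives $\frac d{ds}\rho(u(t+s),c(s))\le\|\dot c+Ac\|$ almost everywhere. Therefore $u(t+\pi)=-u(t)+O(|u(t)|^2)$, which completes the proof. ∎

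For analytic metrics, an infinite exponent produces an undamped rotation.

**Theorem 5.2.** *Suppose that $g$ is real analytic, and let $p\in H$. The following are equivalent:*

1. *$\nu(p)<\infty$.*
2. *Every trajectory of every $A\in\mathcal M_p$ converges.*
3. *No $A\in\mathcal M_p$ has a nonconstant periodic trajectory.*

*Proof.* In view of Theorem 4.3, it suffices to construct a periodic trajectory when $\nu(\Pi)=\infty$ for some $\Pi\subset T_pH$. The spaces $W_k$ stabilize at a space $W$ which is closed under all words. By Lemmas 2.4 and 2.5, the relations
$$
\Gamma_x(v,v)\in W,\qquad G(O_\theta x,O_\theta v)=G(x,v)\qquad(x,v\in W)
$$
hold for the Taylor series. By analyticity, they hold identically. So $Y:=\exp_pW$ is a complete totally geodesic submanifold, and the generator $X$ of $O_\theta$ is a Killing field on $Y$.

Put $Az:=-X(z)+(T_zY)^\perp$ for $z\in Y$, and $Az:=\varnothing$ otherwise. This field is monotone. Given $x\in H$ and $\lambda>0$, the tangential part of $-X(z)-\lambda^{-1}\log_zx$ points outward on the spheres of $Y$ about $p$ of radius greater than $\rho(p,x)$. It therefore has a zero, so $A\in\mathcal M_p$. On $Y$, the resolvents of $A$ agree with those of $-X$. Lemma 2.2, applied to $Y$, gives $S(t)=O_t$. ∎

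## 6. The size of the damping exponent

We begin with results valid for every metric. The topological argument below is of the kind used for two-dimensional sections in Dvoretzky's theorem; see Milman [14].

**Proposition 6.1.**

1. *If $n=2$ and $K$ is the Gaussian curvature, then $\nu(p)=j+2$, where $j\le\infty$ is the first index for which $\nabla^jK(p)$ is not rotation invariant. In particular, $\nu(p)=3$ if and only if $dK(p)\ne0$.*
2. *If $n\ge3$, then $\nu(p)\ge\max\{4,\ \tfrac15\log_2n-2\}$ at every point.*

*Proof.* (1) We have $\nabla^iR=\nabla^iK\otimes R_0$, where $R_0$ is the algebraic curvature tensor of constant curvature one. Tree tensors of valence less than $j+4$ involve only the indices $i<j$, so they are invariant. The tensor $\langle\nabla^jR,\cdot\rangle$ has valence $j+4$ and is not invariant.

(2) Use an orthonormal two-frame at $p$ to pull back to $\mathbb R^2$ the tree tensors of valence at most $m$, taken up to permutation of arguments. Discard their invariant parts. This gives an $SO(2)$-equivariant map from the Stiefel manifold to a representation of some real dimension $2d$ without nonzero fixed vectors. A zero of this map is a frame of a plane with $\nu(\Pi)+2>m$.

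The map is a section of a vector bundle over the Grassmannian of oriented planes, which is a smooth complex quadric of dimension $n-2$. The bundle is a sum of $d$ nonzero powers of the tautological line bundle. Its Euler class is therefore a nonzero multiple of the $d$-th power of the hyperplane class. Hence a zero exists whenever $d\le n-2$.

For $m=5$, the only possible noninvariant part is the linear form $v\mapsto\langle(\nabla_vR)(e_1,e_2)e_2,e_1\rangle$ on $\Pi$. So we can take $d=1$, and $\nu(p)\ge4$.

In general, each of our tensors is specified by a plane rooted tree with at most $2m-2$ edges. There are at most $16^m$ such trees, so $2d\le16^m2^m=32^m$. For $n\ge4$ and $m=\lfloor\frac15\log_2n\rfloor$, we get $d\le n/2\le n-2$. Thus $\nu(p)\ge m-1$. ∎

**Example.** The metric $dx^2+(1+e^x)^2dy^2$ on $\mathbb R^2$ has curvature $-e^x/(1+e^x)$, so $\nu\equiv3$. On this surface, every field in $\mathcal M$ with a stationary point generates a convergent semigroup, and the optimal rate in Theorem 4.3 is $(h/t)^{1/3}$.

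The logarithmic lower bound has the correct order for generic metrics.

**Theorem 6.2.** *The space of complete negatively curved metrics on $\mathbb R^n$, with the Whitney $C^\infty$ topology, has an open dense subset whose members satisfy the following at every point:*
$$
\nu\in\{3,4\}\ \text{ if }n=2,\qquad\nu=4\ \text{ if }n=3,\qquad\tfrac15\log_2n-2\le\nu\le528\log_2n\ \text{ for all }n.
$$

*Proof.* Only the upper bounds remain to be proved. We use transversality in normal coordinates, as in [12, Appendix A].

Let $P_j(x,v)$ be the part of degree $j$ in $x$ of the Taylor series of $G$. By the Gauss lemma, $P_j$ lies in the vector space $\mathcal P_j$ of polynomials of bidegree $(j,2)$ that are unchanged when a multiple of $x$ is added to $v$. Use the Gram–Schmidt frame to define normal coordinates. Then the map from $22$-jets of metrics to $\mathcal P:=\mathcal P_2\times\dots\times\mathcal P_{22}$ is semialgebraic. It is also a submersion, because adding elements of the $\mathcal P_j$ to $G$ keeps the coordinates normal.

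Let $\mathcal B\subset\mathcal P$ be closed, semialgebraic, $O(n)$-invariant and of codimension greater than $n$. By Thom's jet transversality theorem [10, Chapter 3], the metrics which avoid $\mathcal B$ at all points form an open dense set. The metrics in the statement form an open set, so it suffices to find a suitable $\mathcal B$.

Each bad set below is a union of linear subspaces over a compact parameter space. We bound its codimension by counting linear conditions and subtracting the number of parameters. To bound the number of conditions from below, we restrict to polynomials of the form
$$
f(x)\,q(x,v),\qquad q(x,v):=|x|^2|v|^2-\langle x,v\rangle^2 .
$$

*Dimensions two and three.* If $\nu(\Pi)\ge5$, then $P_3$ and $P_4$ are rotation invariant on $\Pi$. For $P_j=fq$, this says that a linear form vanishes on $\Pi$ and that a quadratic form is a multiple of $|x|^2$ on $\Pi$. These are four conditions, which suffices for $n=2$.

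For $n=3$, take an orthonormal basis with $e_1,e_2\in\Pi$. Invariance in valence six shows that $|R(e_1,e_2)v|^2$ is rotation invariant for $v\in\Pi$. The tangential part is always invariant, so $\langle R(e_1,e_2)v,e_3\rangle^2$ is invariant too, and hence vanishes. This gives two further conditions, on $P_2=-\frac13\langle R(v,x)x,v\rangle$. The planes depend on two parameters, and $6-2>3$.

*General dimension.* Put $P:=P_{22}$, so that $f$ has degree $20$. We exclude the following two situations.

**(a)** There are subspaces $\Pi\subset V\subset W$ of dimensions $2$, $k$ and $2k-1$, with $2\le k\le n/3$, such that $\partial_y\partial_zP(x,v)=0$ for all $x,v\in\Pi$, $y\in V$ and $z\in W^\perp$.

For $P=fq$, the condition reads $\partial_y(q\,\partial_zf)=0$, since $\partial_zq$ vanishes on $V\times V$. Taking $y=x$ gives $\partial_zf|_\Pi=0$, and then $\partial_y\partial_zf|_\Pi=0$. In coordinates adapted to the flag, the number of coefficients of $f$ which must vanish is
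$$
\big(20+19(k-2)\big)(n-2k+1)\ge19(k-1)n/3>2kn.
$$
The flags depend on at most $(2k-1)n$ parameters, so the codimension exceeds $n$.

**(b)** There are a subspace $V$ of dimension $k>n/3$, $k\ge2$, and a skew-symmetric operator $L$ of norm one on $V$, such that $P|_{V\times V}$ is invariant under all $e^{\theta L}$.

For $P=fq$, the condition says that $f|_V$ is invariant. Choose complex eigencoordinates $\zeta,\bar\zeta,y_1,\dots,y_{k-2}$ for $L$, where $\zeta$ has nonzero eigenvalue. There are $\binom k2$ monomials in $y$ of degree at most two. Each can be completed to degree $20$ by a factor $\zeta^a\bar\zeta^b$ in at least $19$ ways, and at most one of these completions is invariant. The number of conditions is thus at least
$$
9k(k-1)\ge3k(k+1)>n(k+1).
$$
The pairs $(V,L)$ depend on at most $kn$ parameters, so the codimension again exceeds $n$.

Suppose now that neither (a) nor (b) occurs at $p$, and let $\Pi\subset T_pH$ be any plane. By Lemma 2.4(2), we have $\partial_zP=\langle Q,z\rangle$ with $Q$ a word polynomial of degree $23$. Thus
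$$
\partial_yQ(x,v)\in W_{j+22}\qquad(x,v\in\Pi,\ y\in W_j).
$$
Since (a) fails, $\dim W_{j+22}\ge2\dim W_j$ whenever $\dim W_j\le n/3$. As $\dim W_1=2$, it follows that $\dim W_j>n/3$ for $j:=22\lfloor\log_2n\rfloor-21$.

The polynomial $P$ is a tree polynomial of degree $24$. If $\nu(\Pi)+2>24j$, then Lemma 2.5 would give a nontrivial circle action on $W_j$ preserving $P$, which is situation (b). Therefore $\nu(\Pi)\le24j\le528\log_2n$. ∎

## Conclusions

On a generic negatively curved Hadamard manifold, the hypothesis on accumulation points in the convergence theorem of [5] can be dropped. All monotone vector fields with the surjectivity condition and a stationary point then obey a common decay estimate. Its optimal exponent is determined by finitely many derivatives of the curvature (Theorems 4.3 and 5.1) and deteriorates logarithmically with the dimension (Theorem 6.2). Our constant $C$ comes from a compactness argument and is not explicit, and the numerical constants in Section 6 have not been optimized.

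Two questions remain.

**Q1.** Network energies are Lyapunov functions in every complete CAT(0) space. What replaces $\nu$ when the space is singular?

**Q2.** What is the least value of $\nu(p)$ over all $n$-dimensional Hadamard manifolds, and does its ratio to $\log n$ converge?
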